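# How Much Improvement Does a Prefix Divergence Budget Allow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level trust regions are usually judged by the surrogate error they exclude. We ask how much improvement they are certain to contain. The question is raised by CPPO, whose cumulative budgets tie together the divergences at all positions of each response. We answer it with a Gaussian isoperimetric inequality for arbitrary autoregressive policies. For every binary reward with success probability $p$, some update has token total variations satisfying $\sum_tD_t^2\le r^2$ on **every** response and success probability at least $\Phi(\Phi^{-1}(p)+\sqrt e\,r)$. The constant $\sqrt e$ is optimal. For any system of token and prefix budgets, one Euclidean radius then determines the order of the number of updates needed in the worst case. When the tightest budget is spread over many tokens, we also find the leading constant. For CPPO with threshold $\delta$, budget rate $\delta_b$ and horizon $T$, where $1\ll\delta/\delta_b\ll T$, the best admissible sequence of updates from success probability $p$ to $q$ has worst-case length

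$$(1+o(1))\,\frac{\Phi^{-1}(q)-\Phi^{-1}(p)}{4\sqrt{\delta\delta_b}}.$$

The position weights do not affect this leading term. The initial allowance changes its order.

## 1 Introduction

Reinforcement learning with verifiable rewards limits how far a language model may move from its rollout policy. DPPO (Qi et al., 2026) tests the divergence at each token separately. CPPO (Anonymous, 2026) weights these divergences by position and adds a budget on every prefix. Its analysis shows that these constraints can reduce a bound on the surrogate error.

An error bound describes only one side of this choice, since any trust region can be made safer by shrinking it. The other side is whether the region still contains a substantially better policy.

Cumulative budgets make this a sequential allocation problem. Divergence spent at one token is unavailable to later tokens, and the decisive position may depend on what has been sampled. The reward may depend on one token, on the first ten, or weakly on thousands. An update must handle each case while respecting all prefix budgets on all responses. The usual entropy argument controls only the average spending.

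We construct an update that solves this problem by passing a reserve from each prefix to its continuations. Our contributions are:

- We prove a Gaussian isoperimetric inequality under a Euclidean budget imposed on every response. It has no dependence on horizon or vocabulary, and its constant $\sqrt e$ is optimal (Theorem 1).
- For budgets spread over many tokens, we determine the limiting worst-case success probability exactly. It has the same Gaussian form with constant $2$ (Theorem 2).
- We determine the number of updates required by every budget system, up to factors depending only on the initial and target success probabilities. For CPPO we obtain the exact leading term (Corollaries 3 and 4).

## 2 Preliminaries

Fix a prompt and a horizon $T$. An *instance* consists of a finite vocabulary $\mathcal V$, a reward $R:\mathcal V^T\to\{0,1\}$ and a rollout policy $\mu$. A policy assigns an arbitrary next-token distribution to each prefix $s_t=y_{<t}$. Write $J(\pi)=\mathbb E_\pi R$ and

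$$D_t(y)=\mathrm{TV}\big(\pi(\cdot\mid s_t),\mu(\cdot\mid s_t)\big),\qquad D=(D_1,\dots,D_T).$$

**Divergence budgets.** A *budget system* is a set

$$\mathcal A=\{d\in\mathbb R_+^T:\langle a_k,d\rangle\le b_k\text{ for all }k\},$$

given by a finite nonempty list of nonzero vectors $a_k\in\mathbb R_+^T$ and numbers $b_k>0$. The update $\mu\to\pi$ is *admissible* if $D(y)\in\mathcal A$ for every response $y$. Define

$$r=\min_k\frac{b_k}{\|a_k\|_2},\qquad r_1=\min_k\frac{b_k}{\|a_k\|_\infty},\qquad \varepsilon=\frac r{r_1}\in(0,1]. \tag{1}$$

The *radius* $r$ is that of the largest Euclidean ball about the origin whose nonnegative part lies in $\mathcal A$. The number $r_1$ is the tightest limit on a token changed alone. We call the system *diffuse* when $\varepsilon$ is small.

The exact-TV constraints of CPPO form the system

$$w_td_t\le\delta,\qquad \sum_{j\le t}w_jd_j\le\delta+\delta_bW_{t-1}\qquad(1\le t\le T), \tag{2}$$

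where $T\ge2$, $w_t=1-(1-w_{\min})\frac{t-1}{T-1}$, $0<w_{\min}\le1$ and $W_t=\sum_{j\le t}w_j$. The term $\delta$ in the prefix budget is the *initial allowance*.

**Guaranteed improvement.** For $0<p<q<1$, let

$$F_{\mathcal A}(p)=\inf_{\text{instances with }J(\mu)\ge p}\ \max_{\pi\text{ admissible}}J(\pi).$$

Let $N_{\mathcal A}(p,q)$ be the least $n$ such that every instance with $J(\mu)\ge p$ can reach success probability at least $q$ in $n$ admissible updates. Each update uses the preceding policy as its rollout policy.

**Gaussian notation.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put

$$G_h(v)=\Phi(\Phi^{-1}(v)+h),\qquad I(v)=\varphi(\Phi^{-1}(v)),$$

with $G_h(0)=0$, $G_h(1)=1$ and $I(0)=I(1)=0$. Differentiation gives $\partial_hG_h(v)=I(G_h(v))$ and, on $(0,1)$, $I''=-1/I$. In particular, $I$ is concave.

## 3 The Reserve Update

Let $V(s)$ be the success probability when $\mu$ continues from $s$. The update carries a reserve $h_t\ge0$ and treats $G_{h_t}(V(s_t))$ as the success probability it should still be able to attain. At each prefix, it exchanges part of the reserve for a change in the next-token distribution.

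### 3.1 Token transfer

At a given prefix, list the tokens in the support of $\mu$ so that their continuation values satisfy $v_1\le\dots\le v_n$. Define $\nu_d$ by starting from $\mu$, removing mass from tokens $1,2,\dots$ in that order, and placing it on token $n$. Stop when mass $d$ has moved or all mass is on token $n$. Thus $\mathrm{TV}(\nu_d,\mu)\le d$. The value of transferring $d$ and keeping reserve $g$ is

$$H(g,d)=\sum_i\nu_d(i)\,G_g(v_i). \tag{3}$$

### 3.2 Spending the reserve

A *spending rule* is a continuous concave function $\psi:[0,1]\to[0,\infty)$ with $\psi(1)=0$. At prefix $s_t$ with reserve $h_t$, choose

$$\lambda_t\in\arg\max_{\lambda\in[0,1]}H\big(h_t\lambda,h_t\psi(\lambda)\big),\qquad
\pi(\cdot\mid s_t)=\nu_{h_t\psi(\lambda_t)},\qquad h_{t+1}=\lambda_th_t. \tag{4}$$

Every continuation receives the same reserve $h_{t+1}$. We use two rules, the second with a parameter $X>0$:

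$$\psi_*(\lambda)=\sqrt{\frac{1-\lambda^2}{e}},\qquad
\psi_X(\lambda)=\frac12\sqrt{1-\lambda^2}+2(1+X)(1-\lambda). \tag{5}$$

Under $\psi_*$, we have $D_t^2\le(h_t^2-h_{t+1}^2)/e$, which telescopes along every response. The rule $\psi_X$ has a smaller Euclidean cost and an additional cost that telescopes without squaring.

The update stays within the support of $\mu$, so it leaves absorbing end-of-response states unchanged. If common support is required, mix each conditional distribution with an arbitrarily small amount of $\mu$. This preserves admissibility and changes $J$ arbitrarily little.

## 4 Theoretical Analysis

We first bound the improvement in one update and then count updates. Appendix A contains the proofs.

### 4.1 Improvement under a Euclidean budget

**Theorem 1 (Sharp improvement bound).** *For every instance and every $r>0$, there is a policy $\pi$ such that*

$$\sum_{t=1}^TD_t(y)^2\le r^2\ \text{ for every }y,\qquad
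J(\pi)\ge G_{\sqrt e\,r}(J(\mu)). \tag{6}$$

*Consequently, every budget system of radius $r$ satisfies $F_{\mathcal A}(p)\ge G_{\sqrt e\,r}(p)$. For each fixed $r>0$, neither statement remains true for all horizons and initial success probabilities if $\sqrt e$ is increased.*

The same policy satisfies all the constraints $\langle a,D\rangle\le r\|a\|_2$ at once. Imposing a budget at every prefix therefore incurs no union bound and no logarithm of $T$.

The main ingredient is the following inequality for a finitely supported random variable $U\in[0,1]$ (Lemma 5):

$$I(\mathbb EU)^2\le\big(\mathbb E\,I(U)\big)^2+\frac1e(\max U-\min U)^2. \tag{7}$$

It shows that some combination of transferring mass and keeping reserve increases $H$ at the Gaussian rate.

### 4.2 The exact profile for diffuse budgets

The examples that force $\sqrt e$ have success probability tending to zero. At a fixed success probability, diffuse budgets permit a larger constant.

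**Theorem 2 (Diffuse budgets).** *Every budget system satisfies*

$$F_{\mathcal A}(p)\ge G_{2r}(p)-4r\varepsilon\Big(1+2r+\sqrt{2\ln(1/\varepsilon)}\Big). \tag{8}$$

*If $p+\varepsilon<1$, it also satisfies*

$$F_{\mathcal A}(p)\le G_{2r}(p+\varepsilon)+\varepsilon+2(r\varepsilon)^{1/3}. \tag{9}$$

*In particular, for fixed $p$ and bounded $r$, we have $F_{\mathcal A}(p)-G_{2r}(p)\to0$ as $\varepsilon\to0$.*

The upper bound uses a weighted vote of independent fair tokens. In the limit, no choice of vocabulary, dependence between tokens or verifier is harder to improve than this vote.

### 4.3 The number of updates

**Corollary 3 (Update complexity).** *Fix $0<p<q<1$ and put $\Lambda=\Phi^{-1}(q)-\Phi^{-1}(p)$. There is $c(p,q)>0$ such that every budget system satisfies*

$$\frac{c(p,q)}r\le N_{\mathcal A}(p,q)\le\left\lceil\frac{\Lambda}{\sqrt e\,r}\right\rceil,\qquad
N_{\mathcal A}(p,q)\ge\frac{q-p}{r_1}. \tag{10}$$

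*Along any sequence of systems with $r\to0$ and $\varepsilon\to0$,*

$$N_{\mathcal A}(p,q)=(1+o(1))\frac{\Lambda}{2r}. \tag{11}$$

### 4.4 Consequences for CPPO

**Corollary 4 (Geometric-mean law).** *Let $0<\delta_b<\delta\le1$, and suppose $m=\lceil\delta/\delta_b\rceil-1\le T$. The system (2) has $r_1=\delta$ and*

$$2\sqrt{\delta_b(\delta-\delta_b)}\le r\le\frac{2\delta_b\sqrt m}{w_m}. \tag{12}$$

*If $\delta_b/\delta\to0$ and $T\delta_b/\delta\to\infty$, then for fixed $p<q$, uniformly in $w_{\min}$,*

$$N_{\mathcal A}(p,q)=(1+o(1))\frac{\Phi^{-1}(q)-\Phi^{-1}(p)}{4\sqrt{\delta\delta_b}}. \tag{13}$$

**Position weights.** The bottleneck is a reward decided by about the first $\delta/\delta_b$ tokens. The linear schedule is nearly constant on this prefix, which explains why $w_{\min}$ is absent from (13).

**Initial allowance.** The main theorem of Anonymous (2026) uses the budget $\delta_bW_t$, with no allowance. That system has $r=r_1=\delta_b$, so it requires $\Theta(1/\delta_b)$ updates. Their Section 4.4 shows that restoring the allowance increases the quadratic error bound by the fraction $2\delta/(T\delta_b)$. In the regime of (13), this fraction vanishes, while the number of updates falls by a factor of order $\sqrt{\delta/\delta_b}$.

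**Uniform limits.** A uniform token limit $\delta'$ has radius $\delta'$. Fix $w_{\min}$ and stay in the same regime. Matching the quadratic error bound of CPPO requires $\delta'$ of order $\sqrt{\delta\delta_b}$, which gives the same order of updates as CPPO. Matching its linear bound (Anonymous, 2026, Appendix B.9) requires $\delta'$ of order $\delta_b$. In that comparison, CPPO needs fewer updates by a factor of order $\sqrt{\delta/\delta_b}$.

## 5 Numerical Evaluation

We evaluate the bounds at the fixed-rate configuration reported for Qwen3-1.7B: $\delta=0.15$, $\delta_b=0.015$, $w_{\min}=0.8$ and $T=8192$. No training experiments are involved.

Equation (12) gives $0.09\le r\le0.09002$. One admissible update can therefore raise any success probability of $0.5$ above $0.558$. The update of Theorem 1 spends total divergence at most $r\sqrt T<8.2$ on each response. The region itself permits more than $122$, as the profile $d_t\equiv\delta_b$ shows.

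*Table 1: Bounds from (10) on the worst-case number of updates from success probability $0.1$ to $0.9$. The uniform limit $0.017$ approximately matches the linear error bound of CPPO.*

| Budget system | Radius | At least | At most |
|---|---|---|---|
| Uniform limit $0.15$ | 0.150 | 6 | 11 |
| Uniform limit $0.017$ | 0.017 | 48 | 92 |
| CPPO without initial allowance | 0.015 | 54 | 104 |
| CPPO | 0.090 | 6 | 18 |

**Scope.** These results concern one prompt, a binary reward, a fixed budget rate and exact constraints. The lower bounds on update counts apply to every algorithm whose iterates obey those constraints. The matching updates use exact values and unrestricted policies. The CPPO mask does not enforce its constraints, and we prove no convergence rate for masked gradient training.

## 6 Related Work

**Token-level trust regions.** Qi et al. (2026), Li et al. (2025) and Anonymous (2026) bound the surrogate error of policies inside a given region. We bound the reward of the best policy in that region. Suk & Duan (2025) analyze gradient training with verifiable rewards under regularity assumptions on the policy. Our update counts depend only on the constraint set and the two success probabilities.

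**Steering random processes.** The entropy method of Marton (1986), applied to $\pi=\mu(\cdot\mid R=1)$, gives $\mathbb E_\pi\sum_tD_t^2\le\frac12\ln(1/p)$. This bounds an average, and it concerns an update that moves all the way to success.

The closest results with hard budgets come from coin tossing. Lichtenstein et al. (1989) identify threshold rules as extremal for adaptive control of fair bits. Khorasgani et al. (2019) study one intervention through martingale gaps. For general processes, Etesami et al. (2020) reach probability $q$ with $O\big(\sqrt{T\ln(1/(p(1-q)))}\big)$ online replacements, and allow a weighted budget. Etesami et al. (2021) obtain a gain of order $k/\sqrt T$ from $k\le\sqrt T$ replacements at constant $p$. These last two results give efficient algorithms for a single budget, up to constant factors. Ours are existential, but handle arbitrarily many divergence budgets simultaneously and have sharp constants. The stopping step in Appendix A.4 resembles the abort step of Etesami et al. (2020).

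**Gaussian isoperimetry.** The idea of deriving a Gaussian profile from a local inequality for $I$ is due to Bobkov (1997). Bobkov & Götze (1999) treat biased two-point spaces, and Barthe & Maurey (2000) give a Brownian martingale argument. Alpay & Ivanisvili (2025) apply Bobkov's inequality to dyadic martingales and then sharpen the resulting bound. In Bobkov's inequality, the expectation is taken after the square root. Equation (7) takes it before, because a policy must spend its budget before the token is sampled. It also uses the range of $U$, the quantity dual to total variation.

## 7 Conclusion

The worst-case improvement allowed by token and prefix budgets is governed by their Euclidean radius. Each unit of radius guarantees $\sqrt e$ units of improvement in $\Phi^{-1}(J)$, and exactly two in the diffuse limit. For CPPO, the radius is asymptotically $2\sqrt{\delta\delta_b}$. This gives a measure of available progress to set against its surrogate error bounds, and shows that the initial allowance is essential to that progress.

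## References

N. Alpay and P. Ivanisvili. Sharp lower bounds for dyadic square functions of indicator functions of sets. arXiv:2502.16045, 2025.

Anonymous. Beyond uniform token-level trust regions in LLM reinforcement learning. ICLR 2027 submission, 2026.

F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.

S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.

S. Bobkov and F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields*, 1999.

O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

O. Etesami, J. Gao, S. Mahloujifar, and M. Mahmoody. Polynomial-time targeted attacks on coin-tossing for any number of corruptions. *TCC*, 2021.

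H. A. Khorasgani, H. Maji, and T. Mukherjee. Estimating gaps in martingales and applications to coin-tossing: Constructions and hardness. *TCC*, 2019.

Y. Li et al. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

D. Lichtenstein, N. Linial, and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 1989.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

P. Qi et al. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 2010.

J. Suk and Y. Duan. On the optimization dynamics of RLVR: Gradient gap and step size thresholds. arXiv:2510.08539, 2025.

## A Proofs

Appendix A.1 proves the local inequalities, and Appendix A.2 turns them into a guarantee at one prefix. Appendices A.3–A.5 prove the two theorems. Appendices A.6 and A.7 count updates.

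### A.1 Local isoperimetric inequalities

**Lemma 5 (Range inequalities).** *Let $U\in[0,1]$ have finite support, mean $m\in(0,1)$ and range $\omega=\max U-\min U$. Put*

$$\lambda=\frac{\mathbb E\,I(U)}{I(m)}\in[0,1],\qquad \sigma=\sqrt{1-\lambda^2}.$$

*Then*

$$\sigma I(m)\le\omega/\sqrt e. \tag{14}$$

*If $|\Phi^{-1}(m)|\le X$, then also*

$$\sigma I(m)\le\omega\big(\tfrac12+(1+X)\sigma\big). \tag{15}$$

*Proof.* Jensen's inequality gives $\lambda\le1$. Both claims are trivial if $\omega=0$. Otherwise let $a=\min U$, $b=\max U$ and $m=a+u\omega$, where $0<u<1$.

*Step 1: reduce (14) to a chord.* Define

$$f(x)=I(a+\omega x)/\omega,\qquad \ell=(1-u)f(0)+uf(1).$$

Concavity gives $\mathbb E\,I(U)\ge\omega\ell\ge0$. It therefore suffices to prove $f(u)^2-\ell^2\le1/e$. This expression is continuous in $a,b$, so we may assume $0<a<b<1$. Then $f$ is positive and $f''=-1/f$ on $[0,1]$.

*Step 2: express the gap as a convex functional.* Let

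$$g_2(x)=\min\Big\{\frac xu,\frac{1-x}{1-u}\Big\},\qquad
Q(g)=u(1-u)\int_0^1\frac{g_2(x)}{g(x)}\,dx.$$

Integration by parts gives

$$f(u)-\ell=-u(1-u)\int_0^1g_2(x)f''(x)\,dx=Q(f).$$

Hence

$$f(u)^2-\ell^2=Q\left(\frac f{f(u)+\ell}\right).$$

The functional $Q$ is decreasing and convex on functions positive in $(0,1)$.

*Step 3: reduce to three functions.* Put $g_0(x)=\frac{1-x}{2(1-u)}$ and $g_1(x)=\frac x{2u}$. The concave function $f$ lies above its piecewise linear interpolant at $0,u,1$. That is,

$$f\ge2(1-u)f(0)\,g_0+2uf(1)\,g_1+(f(u)-\ell)\,g_2.$$

The three coefficients are nonnegative and sum to $f(u)+\ell$. Monotonicity and convexity of $Q$ give $f(u)^2-\ell^2\le\max_iQ(g_i)$. Direct integration yields

$$Q(g_0)=2(1-u)^2\ln\frac1{1-u},\qquad Q(g_1)=2u^2\ln\frac1u,\qquad Q(g_2)=u(1-u).$$

The first two are at most $\max_{0<z<1}z\ln(1/z)=1/e$. The third is at most $1/4$. This proves (14), and hence (7).

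*Step 4: prove (15).* We return to general $0\le a<b\le1$. For $x\ge0$, the function $\Phi(-x)-\varphi(x)/(1+x)$ has derivative $-x\varphi(x)/(1+x)^2$ and tends to zero at infinity. It is therefore nonnegative, which gives

$$\frac{I(m)}{\min\{m,1-m\}}\le1+X.$$

Concavity gives $I(v)\ge I(m)v/m$ for $v\le m$, and $I(v)\ge I(m)(1-v)/(1-m)$ for $v\ge m$. Thus, throughout $[a,b]$,

$$I(v)\ge\kappa:=I(m)-(1+X)\omega.$$

Equation (15) is the statement $\sigma\kappa\le\omega/2$, which is immediate if $\kappa\le0$. If $\kappa>0$, Taylor's theorem and $I''=-1/I$ give

$$I(m)-\mathbb E\,I(U)\le\frac{\operatorname{Var}U}{2\kappa}\le\frac{\omega^2}{8\kappa}.$$

Therefore $\sigma^2\le2(1-\lambda)\le\omega^2/(4\kappa I(m))\le\omega^2/(4\kappa^2)$. ∎

Multiply (14) and (15) by $\sigma$, and use $\sigma^2\le2(1-\lambda)$ in the second. In each case this gives $\psi(\lambda)\omega\ge(1-\lambda^2)I(m)$, or equivalently

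$$\lambda\,\mathbb E\,I(U)+\psi(\lambda)\,\omega\ge I(m). \tag{16}$$

This holds for $\psi_*$ at every $m\in(0,1)$, and for $\psi_X$ whenever $m\in[\Phi(-X),\Phi(X)]$.

### A.2 The guarantee at one prefix

**Lemma 6 (Reserve inequality).** *At a prefix of value $v$, for every $h\ge0$,*

$$\max_{\lambda\in[0,1]}H\big(h\lambda,h\psi(\lambda)\big)\ge G_h(v) \tag{17}$$

*holds for $\psi=\psi_*$. It holds for $\psi=\psi_X$ provided $[v,G_h(v)]\subseteq[\Phi(-X),\Phi(X)]$.*

*Proof.* The function $H$ is continuous and nondecreasing in both arguments, with $H(0,0)=v$. We may therefore assume $h>0$ and $0<v<1$. Define

$$C=\{(\lambda,d):0\le\lambda\le1,\ 0\le d\le\psi(\lambda)\},\qquad
M(\tau)=\max_{z\in\tau C}H(z).$$

The set $C$ is compact and convex and contains the origin. Thus $M$ is continuous and nondecreasing, $M(0)=v$, and $M(h)$ is the left side of (17).

Suppose $M(h)<G_h(v)$. Then $M(\tau)\in[v,G_h(v))$ for all $\tau\le h$. Fix $\tau<h$ and a maximizer $(g,d)\in\tau C$. Let $U=G_g(v_i)$ with $i\sim\nu_d$, so that $\mathbb EU=M(\tau)$. Let $\lambda$ and $\omega$ be the quantities of Lemma 5 for this $U$.

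A sufficiently small further transfer moves mass, at unit rate, from the first token remaining in the support of $\nu_d$ to token $n$. The right derivative of $H$ in $d$ is therefore $\omega$. This includes the case where all mass is already on token $n$, when both are zero. The derivative of $H$ in $g$ is $\mathbb E\,I(U)$. Since $\nu_{d+\eta}$ is affine in small $\eta\ge0$, the product rule and (16) give

$$H\big(g+\eta\lambda,\ d+\eta\psi(\lambda)\big)\ge M(\tau)+\eta I(M(\tau))+o(\eta)\qquad(\eta\downarrow0).$$

The point on the left belongs to $\tau C+\eta C=(\tau+\eta)C$, by convexity. Since $(\Phi^{-1})'=1/I$, the continuous function $\Phi^{-1}\circ M$ has lower right Dini derivative at least $1$ everywhere on $[0,h)$. It therefore increases by at least $h$ on $[0,h]$. This gives $M(h)\ge G_h(v)$, a contradiction. ∎

### A.3 Proof of the sharp improvement bound

*Proof of Theorem 1. Step 1: construct the policy.* Run (4) with $\psi_*$ and $h_1=\sqrt e\,r$. On every response,

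$$\sum_tD_t^2\le\frac1e\sum_t(h_t^2-h_{t+1}^2)\le r^2.$$

By Lemma 6, $G_{h_t}(V(s_t))$ is a submartingale under $\pi$. At time $T+1$ it equals $G_{h_{T+1}}(R)=R$, because $R$ is binary. Hence $J(\pi)\ge G_{h_1}(J(\mu))$.

For a budget system of radius $r$, Cauchy–Schwarz gives $\langle a_k,D\rangle\le r\|a_k\|_2\le b_k$. The update is therefore admissible.

*Step 2: show that the constant is optimal.* Consider the single budget $\sum_td_t\le r\sqrt T$. It has radius $r$ and is satisfied by every policy obeying the Euclidean constraint in (6).

Let $\mu$ generate independent bits, each equal to one with probability $e^{-1/2}$. Reward only the all-ones response. Then $J(\mu)=e^{-T/2}$. Evaluating $D_t$ on that response, every admissible $\pi$ satisfies

$$J(\pi)\le\prod_t(e^{-1/2}+D_t)\le\exp\big(-T/2+r\sqrt{eT}\big).$$

The Gaussian tail asymptotic gives $\Phi^{-1}(u)=-\sqrt{2\ln(1/u)}+o(1)$ as $u\downarrow0$. Thus, as $T\to\infty$,

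$$\Phi^{-1}(J(\pi))-\Phi^{-1}(J(\mu))\le\sqrt T-\sqrt{T-2r\sqrt{eT}}+o(1)=\sqrt e\,r+o(1).$$

No larger constant is possible in either statement. ∎

### A.4 Lower bound for diffuse budgets

*Proof of (8).* Set

$$z=\sqrt{2\ln(1/\varepsilon)},\qquad X=2r+z,\qquad L=2(1+X),\qquad h_1=\frac{2r}{1+2L\varepsilon}.$$

Run (4) with $\psi_X$ until the first time $\tau$ at which

$$[V(s_\tau),G_{h_\tau}(V(s_\tau))]\not\subseteq[\Phi(-X),\Phi(X)].$$

From that prefix onward, follow $\mu$ and keep the reserve fixed. Since terminal values are binary, $\tau\le T+1$.

*Step 1: check admissibility.* On every response,

$$D_t\le\tfrac12\sqrt{h_t^2-h_{t+1}^2}+L(h_t-h_{t+1}).$$

The first terms form a vector of Euclidean norm at most $h_1/2$. The second terms sum to at most $Lh_1$. By (1),

$$\langle a_k,D\rangle\le\frac{h_1}2\|a_k\|_2+Lh_1\|a_k\|_\infty
\le b_k\frac{h_1}{2r}(1+2L\varepsilon)=b_k.$$

*Step 2: bound the loss from stopping.* Lemma 6 and optional stopping give

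$$\mathbb E_\pi G_{h_\tau}(V(s_\tau))\ge G_{h_1}(p).$$

Also $J(\pi)=\mathbb E_\pi V(s_\tau)$, since $\pi$ follows $\mu$ after stopping.

If $V(s_\tau)\in\{0,1\}$, then $G_{h_\tau}(V(s_\tau))=V(s_\tau)$. Otherwise put $x=\Phi^{-1}(V(s_\tau))$. The interval $[x,x+h_\tau]$ has length at most $2r$ and contains a point outside $[-X,X]$. All its points therefore have absolute value at least $z$. In either case,

$$G_{h_\tau}(V(s_\tau))-V(s_\tau)\le2r\varphi(z)=\frac{2r\varepsilon}{\sqrt{2\pi}}.$$

*Step 3: combine the errors.* Since $2r-h_1\le4rL\varepsilon=8r\varepsilon(1+X)$,

$$J(\pi)\ge G_{2r}(p)-\frac{8r\varepsilon(1+X)+2r\varepsilon}{\sqrt{2\pi}}
\ge G_{2r}(p)-4r\varepsilon(1+X).$$

The last inequality uses $10/\sqrt{2\pi}<4$. ∎

### A.5 Upper bound for diffuse budgets

We use the Berry–Esseen theorem in the following form. For independent centered variables of total variance one, the distribution function of their sum differs from $\Phi$ by at most the sum of their third absolute moments. Shevtsova (2010) proves this with the smaller constant $0.56$.

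*Proof of (9).* Choose a constraint attaining the radius, and normalize it so that $\|a\|_2=1$. It reads $\langle a,d\rangle\le r$, and $\|a\|_\infty\le r/r_1=\varepsilon$.

Let $\mu$ generate independent fair signs, and put $S(y)=\langle a,y\rangle$. For every real $u$,

$$|\mu(S>u)-\Phi(-u)|\le\sum_ta_t^3\le\varepsilon.$$

Let $\theta$ be the largest value of $S$ with $\mu(S\ge\theta)\ge p$, and set $R=\mathbf 1[S\ge\theta]$. Then $J(\mu)\ge p$ and $\mu(S>\theta)<p$. In particular, $-\theta\le\Phi^{-1}(p+\varepsilon)$.

Given an admissible $\pi$, couple $y\sim\pi$ with independent fair signs $y'$, one token at a time. Choose the coupling so that $y_t\ne y'_t$ has probability $D_t(y)$ conditional on the joint past. The martingale sum

$$Z=\sum_ta_t\big(\mathbf 1[y_t\ne y'_t]-D_t(y)\big)$$

satisfies $\mathbb EZ^2\le\mathbb E\sum_ta_t^2D_t\le r\varepsilon$. The budget gives $S(y)\le S(y')+2r+2Z$.

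Take $\eta=(r\varepsilon)^{1/3}$. Chebyshev's inequality yields

$$\begin{aligned}
J(\pi)&\le\Pr(Z\ge\eta)+\mu(S>\theta-2r-2\eta)\\
&\le\eta+\varepsilon+\Phi(-\theta+2r+2\eta)\\
&\le G_{2r}(p+\varepsilon)+\varepsilon+2\eta,
\end{aligned}$$

where the last step uses $\varphi\le1/2$. This completes the proof of Theorem 2. ∎

### A.6 Repeated updates

**Lemma 7 (Dilation).** *A policy is reachable in $n$ updates admissible for $\mathcal A$ if and only if it is reachable in one update admissible for $n\mathcal A$.*

*Proof.* For the forward direction, apply the triangle inequality for TV at each prefix and add the $n$ copies of each budget inequality. Conversely, use the policies $\mu+\frac jn(\pi-\mu)$ for $j=0,\dots,n$, with the interpolation taken at each prefix. Consecutive policies have divergence vector $D/n$. ∎

*Proof of Corollary 3.* By Lemma 7,

$$N:=N_{\mathcal A}(p,q)=\min\{n\ge1:F_{n\mathcal A}(p)\ge q\}.$$

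The system $n\mathcal A$ has radius $nr$ and the same $\varepsilon$. Theorem 1 gives the upper bound in (10).

Choose a position $t$ at which the constraints force $d_t\le r_1$. Let the tokens be independent Bernoulli$(p)$ variables, and set $R=y_t$. After $n$ updates, success has probability at most $p+nr_1$. Thus $N\ge(q-p)/r_1$.

Next choose $\varepsilon_0\in(0,1-p)$, depending only on $p,q$, so that the right side of (9) is less than $q$ at $(r,\varepsilon)=(\Lambda/4,\varepsilon_0)$. This is possible because $G_{\Lambda/2}(p)<q$. That right side increases in both parameters, so $\varepsilon\le\varepsilon_0$ implies $Nr>\Lambda/4$. If $\varepsilon>\varepsilon_0$, the preceding paragraph gives $Nr\ge(q-p)\varepsilon_0$. This proves (10).

Finally, fix $0<\gamma<1$ and put $n_\pm=\lfloor(1\pm\gamma)\Lambda/(2r)\rfloor$. As $r,\varepsilon\to0$, Theorem 2 gives

$$F_{n_\pm\mathcal A}(p)\longrightarrow G_{(1\pm\gamma)\Lambda}(p).$$

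These limits lie strictly on opposite sides of $q$. Since $F_{n\mathcal A}(p)$ is nondecreasing in $n$, eventually $n_-<N\le n_+$. Letting $\gamma\downarrow0$ proves (11). ∎

### A.7 The radius of CPPO

*Proof of Corollary 4.* Every right side in (2) is at least $\delta$, and every coefficient is at most one. Both bounds are attained at $t=1$, so $r_1=\delta$.

For each prefix, the arithmetic–geometric mean inequality gives

$$\delta+\delta_bW_{t-1}\ge(\delta-\delta_b)+\delta_bW_t\ge2\sqrt{\delta_b(\delta-\delta_b)W_t},$$

while $\sum_{j\le t}w_j^2\le W_t$. Each token constraint has radius $\delta/w_t\ge\delta\ge2\sqrt{\delta_b(\delta-\delta_b)}$. This proves the lower bound in (12).

For the upper bound, use the prefix of length $m$. Since $\delta\le(m+1)\delta_b$, its budget is at most $\delta+(m-1)\delta_b\le2m\delta_b$. Its coefficient vector has Euclidean norm at least $w_m\sqrt m$. Hence $r\le2\delta_b\sqrt m/w_m$.

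In the stated limit, $m\sim\delta/\delta_b$ and $w_m\ge1-(m-1)/(T-1)\to1$, uniformly in $w_{\min}$. Therefore

$$r\sim2\sqrt{\delta\delta_b}\to0,\qquad \varepsilon=r/\delta\sim2\sqrt{\delta_b/\delta}\to0.$$

Equation (11) now gives (13). ∎
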